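# A Short Proof of Superlinear Convergence of the Adaptive Regularized Proximal Newton Method over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yang introduced the adaptive regularized proximal Newton method ARPN for composite optimization over the Stiefel manifold, and proved that it converges q-superlinearly. In this paper, we give a short, self-contained proof of their theorem. We compare the values of the Newton model at the computed step and at the step leading to an accumulation point. Since the objective decreases, this comparison yields both the convergence of the whole sequence and its rate. It requires no Lipschitz estimate for a proximal mapping and no optimality condition at the accumulation point. The same proof covers quasi-Newton approximations and works under a weaker lower bound on the Hessian.

**Keywords:** Proximal Newton-type method. Stiefel manifold. Adaptive regularization. Superlinear convergence.

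## 1 Introduction

Sparse principal component analysis and the computation of compressed modes both ask for a matrix with orthonormal columns that minimizes a smooth loss plus a nonsmooth penalty. They are instances of

$$
\min_{X\in\mathcal M}F(X):=f(X)+h(X),\qquad \mathcal M:=\{X\in\mathbb R^{n\times r}:X^TX=I_r\},\tag{1.1}
$$

where $f$ is smooth and $h$ is convex. Further applications are described in [4].

Several proximal methods are available for (1.1). In [4], Chen et al. take a proximal gradient step in the tangent space and then retract it. Huang and Wei [10] place the retraction inside the nonsmooth term of the subproblem. In [15], Wang and Yang add quasi-Newton information to the method of [4]. Superlinearly convergent methods for sparsity penalties are developed by Si et al. [14] and by Chen and Huang [3].

In linear spaces, the standard analysis of proximal Newton methods is that of Lee, Sun and Saunders [11]. It writes the solution as a fixed point of a scaled proximal mapping and uses the nonexpansiveness of that mapping. Pötzl, Schiela and Jaap [13] take a similar route in Hilbert spaces.

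In [16], Wang and Yang combine the subproblem of [10] with adaptive regularization in the manner of Hu et al. [9], and call the resulting method ARPN. Their main result, [16, Theorem 4.2], is its q-superlinear convergence. The proof follows the fixed-point route and rests on seven lemmas and a global convergence theorem. The longest step is a local Lipschitz estimate for the scaled proximal mapping of the nonconvex function $h\circ\mathbf R_X$, where $\mathbf R$ is the retraction. Convergence of the whole sequence is imported from [15], and the quasi-Newton version [16, Theorem 4.3] needs a further argument. We know of no other proof of these theorems.

Our proof starts from the observation that any accumulation point $X^*$ of a descent method satisfies
$$F(X^*)\le F(X_{k+1}).$$
So the tangent vector leading from $X_k$ to $X^*$ is at least as good for $F$ as the computed step. It is therefore almost as good for the Newton model. The model is strongly convex, so the two vectors are close. This one estimate traps the iterates near $X^*$ and then gives the superlinear rate. It also lowers the required bound on the Hessian from $5L_hM_2$ to $3L_hM_2$, with the constants defined in Section 2.

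The ingredients are classical. Evaluating a Newton model at a solution is used by Nesterov and Polyak [12] and by Garber [8]. The latter is closest to our argument: for convex problems, it derives a rate for $F(X_k)-F(X^*)$ from the quadratic growth of $F$ at its minimizer. We use the growth of the model instead, so we do not need to know that $X^*$ is a minimizer, or even stationary. The trapping step is a capture argument of the usual kind [2]. Proving that late iterations are very successful is a standard step for trust-region and regularization methods.

Section 2 collects the assumptions and two elementary lemmas. Section 3 recalls ARPN and proves the theorem, and Section 4 concludes.

## 2 Notations and Preliminaries

We use the Frobenius inner product and norm on $\mathbb R^{n\times r}$ and on the tangent spaces $\mathrm T_X\mathcal M$. Linear maps carry the operator norm, and $\|V\|_H^2:=\langle HV,V\rangle$. A function $\psi$ is *$\mu$-strongly convex*, where $\mu\ge0$, if $\psi-\frac\mu2\|\cdot\|^2$ is convex.

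**Definition 2.1** ([1, Definition 4.1.1]). A *retraction* is a smooth map $\mathbf R:\mathrm T\mathcal M\to\mathcal M$ whose restrictions $\mathbf R_X$ to $\mathrm T_X\mathcal M$ satisfy $\mathbf R_X(0)=X$ and $\mathrm D\mathbf R_X(0)=\mathrm{id}$. It is of *second order* if each curve $t\mapsto\mathbf R_X(tV)$ has zero intrinsic acceleration at $t=0$.

For a second-order retraction, the gradient and Hessian of $f\circ\mathbf R_X$ at $0$ equal the Riemannian gradient $\operatorname{grad}f(X)$ and the Riemannian Hessian $\operatorname{Hess}f(X)$ [1, Proposition 5.5.5].

**Assumption 2.1.**

- (A.1) $f$ is twice continuously differentiable.
- (A.2) $h:\mathbb R^{n\times r}\to\mathbb R$ is convex and Lipschitz with constant $L_h>0$.
- (A.3) $\mathbf R$ is a second-order retraction, and there is $M_2>0$ such that
$$\|\mathrm D\mathbf R_X(V)-\mathrm D\mathbf R_X(W)\|\le2M_2\|V-W\|\quad\text{for all }X\in\mathcal M,\ V,W\in\mathrm T_X\mathcal M.$$

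*Remark 1.* These conditions are contained in [16, Assumptions 3.2 and 4.1]. Here $\mathrm D\mathbf R_X(V)$ is a map from $\mathrm T_X\mathcal M$ to $\mathbb R^{n\times r}$. We do not need the extension of $\mathbf R_X$ to nontangent vectors that is assumed in [16].

Assumption 2.1 is in force throughout, and we put
$$\ell:=L_hM_2 .$$
Integrating (A.3) along a segment gives
$$
\|\mathbf R_X(W)-\mathbf R_X(V)-\mathrm D\mathbf R_X(V)[W-V]\|\le M_2\|W-V\|^2.\tag{2.1}
$$
On the ball of radius $1/(4M_2)$ we have $\|\mathrm D\mathbf R_X-\mathrm{id}\|\le\frac12$, and hence
$$
\tfrac12\|W-V\|\le\|\mathbf R_X(W)-\mathbf R_X(V)\|\le2\|W-V\|\quad\text{if }\|V\|,\|W\|\le\tfrac1{4M_2}.\tag{2.2}
$$

Define the Newton model on $\mathrm T_X\mathcal M$ and its relative error by
$$
m_X(V):=f(X)+\langle\operatorname{grad}f(X),V\rangle+\tfrac12\langle\operatorname{Hess}f(X)V,V\rangle+h(\mathbf R_X(V)),
$$
$$
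\omega(t):=\sup\left\{\frac{|F(\mathbf R_X(V))-m_X(V)|}{\|V\|^2}:\ X\in\mathcal M,\ V\in\mathrm T_X\mathcal M,\ 0<\|V\|\le t\right\},\qquad t>0.
$$

Part (i) of the next lemma is the familiar weak convexity of a convex function composed with a smooth map [7]. A similar computation occurs in [16, Lemma 4.6].

**Lemma 2.1.**

(i) *The function $h\circ\mathbf R_X+\ell\|\cdot\|^2$ is convex on $\mathrm T_X\mathcal M$.*

(ii) *The nondecreasing function $\omega$ is bounded, and $\omega(t)\to0$ as $t\downarrow0$.*

*Proof.* (i) Fix $V$ and take $\zeta\in\partial h(\mathbf R_X(V))$, so that $\|\zeta\|\le L_h$. By (2.1), for all $W$,
$$
h(\mathbf R_X(W))\ge h(\mathbf R_X(V))+\langle\zeta,\mathrm D\mathbf R_X(V)[W-V]\rangle-\ell\|W-V\|^2 .
$$
After adding $\ell\|W\|^2$ to both sides, the right side is affine in $W$, and equality holds at $W=V$. A function with a supporting affine minorant at every point is convex.

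(ii) The terms containing $h$ cancel, so $F(\mathbf R_X(V))-m_X(V)$ is the second-order Taylor remainder of $f\circ\mathbf R_X$ at $0$. The Hessian of $f\circ\mathbf R_X$ at $V$ is uniformly continuous on the compact set $\{(X,V):\|V\|\le1\}$. Thus $\omega(1)<\infty$ and $\omega(t)\to0$. For $\|V\|\ge1$ the quotient is bounded because $f$, $\operatorname{grad}f$ and $\operatorname{Hess}f$ are bounded on $\mathcal M$. ∎

The second lemma is a form of the three-point inequality for proximal steps (cf. [5]).

**Lemma 2.2.** *Let $\psi$ be a real-valued $\mu$-strongly convex function on a Euclidean space, and let $P$ be self-adjoint. If $V$ minimizes $W\mapsto\psi(W)+\frac12\langle PW,W\rangle$, then*
$$
\psi(W)-\psi(V)\ge\tfrac\mu2\|W-V\|^2-\langle PV,W-V\rangle\quad\text{for all }W.
$$

*Proof.* Put $D=W-V$. For $t\in(0,1)$, minimality and strong convexity give
$$
-t\langle PV,D\rangle-\tfrac{t^2}2\langle PD,D\rangle\le\psi(V+tD)-\psi(V)\le t\big(\psi(W)-\psi(V)\big)-\tfrac\mu2t(1-t)\|D\|^2 .
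$$
Divide by $t$ and let $t\downarrow0$. ∎

## 3 The ARPN Method and Its Superlinear Convergence Rate

We state the method in Subsection 3.1. In Subsection 3.2 we show that it eventually takes full steps without rejections. The main theorem is proved in Subsection 3.3.

### 3.1 The Algorithmic Framework

Let $H_k$ be either $\operatorname{Hess}f(X_k)$ or an approximation of it. For a regularization parameter $s>0$, put $\mathbb H:=H_k+sI$. The subproblem at $X_k$ is
$$
\min_{W\in\mathrm T_{X_k}\mathcal M}\varphi(W):=\langle\operatorname{grad}f(X_k),W\rangle+\tfrac12\|W\|_{\mathbb H}^2+h(\mathbf R_{X_k}(W)).\tag{3.1}
$$
Its solution $V$ is tested by the line-search condition
$$
F(X_k)-F(\mathbf R_{X_k}(\alpha V))\ge\tfrac12\sigma\alpha\|V\|_{\mathbb H}^2\tag{3.2}
$$
and by the ratio
$$
\rho(\alpha):=\frac{F(X_k)-F(\mathbf R_{X_k}(\alpha V))}{\varphi(0)-\varphi(\alpha V)} .
$$

**Algorithm 1** (ARPN, [16, Algorithm 2]). Choose $X_0\in\mathcal M$, $s_0>0$, $\sigma\in(0,\frac14)$, $\gamma\in(0,1)$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $s=s_0$. For $k=0,1,\dots$:

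1. Choose $H_k$. While $\lambda_{\min}(H_k)+s/2\le3\ell$, set $s\leftarrow\gamma_2s$.
2. With the current $s$, solve (3.1) for $V$. Let $\alpha$ be the first of $1,\gamma,\gamma^2,\dots$ that satisfies (3.2).
3. If $\rho(\alpha)<\eta_1$, set $s\leftarrow\gamma_2s$ and return to step 2.
4. Set $(\sigma_k,V_k,\alpha_k):=(s,V,\alpha)$ and $X_{k+1}:=\mathbf R_{X_k}(\alpha_kV_k)$. If $\rho(\alpha)\ge\eta_2$, set $s\leftarrow\gamma_1s$.

We call each execution of step 2 a *trial*. Thus $V_k$ is the direction of the accepted trial of iteration $k$, and we write $\widehat V_k$ for the direction of its first trial. With $E_k:=H_k-\operatorname{Hess}f(X_k)$, we have
$$
\varphi(W)-\varphi(0)=m_{X_k}(W)-F(X_k)+\tfrac12\langle(E_k+sI)W,W\rangle.\tag{3.3}
$$

**Assumption 3.1.**

- (B.1) No trial direction is zero.
- (B.2) The operators $H_k$ are self-adjoint and uniformly bounded.
- (B.3) $\varepsilon_k:=\|E_k\widehat V_k\|/\|\widehat V_k\|\to0$.

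*Remark 2.* Condition (B.1) is a standing assumption in [16], and without it $\rho$ is undefined. In the Newton case $H_k=\operatorname{Hess}f(X_k)$, conditions (B.2) and (B.3) hold automatically, with $E_k=0$ and $\varepsilon_k=0$.

In the quasi-Newton case, (B.3) is the Dennis–Moré condition [6]. In [16] the symbol $V_k$ is overwritten at each trial, and the condition is imposed on $V_k$ without distinguishing trials. We read it as applying to each computed direction, and we use it only for the first.

### 3.2 Global Analysis

A single estimate controls both the line search and the ratio test.

**Lemma 3.1.** *Suppose (B.1) and (B.2) hold. In every trial, $\varphi$ is $\ell$-strongly convex, so $V$ exists and is unique. For $\alpha\in(0,1]$,*
$$
1-\rho(\alpha)\le\frac\alpha\ell\max\Big\{0,\ 2\omega(\|V\|)+\frac{\|E_kV\|}{\|V\|}-s\Big\},\tag{3.4}
$$
*and $\rho(\alpha)\ge\frac34$ implies (3.2).*

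*Proof.* Step 1 ensures $\mathbb H\succeq3\ell I$, so $\frac13\|\cdot\|_{\mathbb H}^2-\ell\|\cdot\|^2$ is convex. By Lemma 2.1(i), $\psi:=\varphi-\frac16\|\cdot\|_{\mathbb H}^2$ is convex. In particular, $\varphi$ is $\ell$-strongly convex.

Lemma 2.2 with $\mu=0$, $P=\mathbb H/3$ and $W=0$ gives $\varphi(0)-\varphi(V)\ge\frac16\|V\|_{\mathbb H}^2$. By convexity of $\varphi$,
$$
\varphi(0)-\varphi(\alpha V)\ge\tfrac\alpha6\|V\|_{\mathbb H}^2\ge\tfrac{\alpha\ell}2\|V\|^2>0.\tag{3.5}
$$
If $\rho(\alpha)\ge\frac34$, the left side of (3.2) is therefore at least $\frac\alpha8\|V\|_{\mathbb H}^2$. Since $\sigma<\frac14$, (3.2) holds.

By (3.3), the denominator of $\rho(\alpha)$ minus its numerator equals
$$
F(\mathbf R_{X_k}(\alpha V))-m_{X_k}(\alpha V)-\tfrac{\alpha^2}2\langle(E_k+sI)V,V\rangle
\le\tfrac{\alpha^2}2\|V\|^2\Big(2\omega(\|V\|)+\frac{\|E_kV\|}{\|V\|}-s\Big).
$$
Together with (3.5), this gives (3.4). ∎

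**Lemma 3.2.** *Suppose (B.1) and (B.2) hold. Then each iteration terminates, and $s$ never exceeds a constant $\bar\sigma$. Moreover, $F(X_k)$ is strictly decreasing and $V_k\to0$.*

*Proof.* Fix a constant $C$ larger than both $2\sup\omega+\sup_k\|E_k\|$ and $6\ell+2\sup_k\|H_k\|$. By Lemma 3.1, every $\alpha\le\ell/(4C)$ satisfies (3.2). So each line search stops, with $\alpha\ge\gamma\ell/(4C)$.

If $s\ge C$, step 1 does not increase $s$. Neither does step 3, because (3.4) gives $\rho(\alpha)\ge1$. Hence both loops are finite, and $s\le\bar\sigma:=\max\{s_0,\gamma_2C\}$.

Finally, (3.2) and $\mathbb H\succeq3\ell I$ give
$$F(X_k)-F(X_{k+1})\ge\frac{3\sigma\gamma\ell^2}{8C}\|V_k\|^2>0 .$$
Since $F$ is bounded below on $\mathcal M$, it follows that $V_k\to0$. ∎

**Lemma 3.3.** *Suppose Assumption 3.1 holds. For all large $k$, the first trial is accepted with $\alpha_k=1$ and $\rho(1)\ge\eta_2$. In particular, $V_k=\widehat V_k$.*

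*Proof.* Let $s$ and $\varphi$ belong to the first trial. Then $\widehat V_k$ minimizes $\varphi$, while $V_k$ minimizes $\varphi+\frac12(\sigma_k-s)\|\cdot\|^2$, where $0\le\sigma_k-s\le\bar\sigma$. By Lemma 2.2,
$$
0\ge\varphi(\widehat V_k)-\varphi(V_k)\ge\tfrac\ell2\|\widehat V_k-V_k\|^2-\bar\sigma\|V_k\|\,\|\widehat V_k-V_k\| .
$$
Thus $\|\widehat V_k-V_k\|\le2\bar\sigma\|V_k\|/\ell$, and so $\widehat V_k\to0$. For the first trial, (3.4) now gives
$$1-\rho(1)\le\big(2\omega(\|\widehat V_k\|)+\varepsilon_k\big)/\ell\to0 .$$
Hence $\rho(1)\ge\max\{\frac34,\eta_2\}$ for large $k$, and $\alpha=1$ passes both tests. ∎

### 3.3 Local Superlinear Convergence

We can now prove the main theorem.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold, and let $X^*$ be an accumulation point of $\{X_k\}$ with*
$$
\lambda_{\min}\big(\operatorname{Hess}f(X^*)\big)>3L_hM_2 .\tag{3.6}
$$
*Then $X_k\to X^*$, $\sigma_k\to0$, and $\|X_{k+1}-X^*\|=o(\|X_k-X^*\|)$.*

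*Proof.* The map $(X,V)\mapsto(X,\mathbf R_X(V))$ from $\mathrm T\mathcal M$ to $\mathcal M\times\mathcal M$ has an invertible differential at $(X^*,0)$. By the inverse function theorem, for $X$ near $X^*$ there is $\xi(X)\in\mathrm T_X\mathcal M$ such that $\mathbf R_X(\xi(X))=X^*$, and $\xi(X)\to0$ as $X\to X^*$.

Fix $\tau\in(0,1/(4M_2)]$ with $\omega(\tau)\le\ell/8$. Choose a neighbourhood $\mathcal U$ of $X^*$ in $\mathcal M$ on which $\|\xi(X)\|\le\tau$ and $\lambda_{\min}(\operatorname{Hess}f(X))>3\ell$. We consider only $k$ so large that Lemma 3.3 applies and $\|V_k\|\le\tau$.

*Step 1: the comparison.* Suppose $X_k\in\mathcal U$, and put
$$\xi_k:=\xi(X_k),\qquad d_k:=\|\xi_k-V_k\|,\qquad\omega_k:=\omega\big(\max\{\|\xi_k\|,\|V_k\|\}\big)\le\ell/8 .$$
By Lemma 2.1(i), $m_{X_k}$ is $\ell$-strongly convex. By (3.3), Lemma 2.2 applies with $\psi=m_{X_k}$, $P=E_k+\sigma_kI$, $V=V_k$ and $W=\xi_k$. Since $V_k=\widehat V_k$, we have $\|PV_k\|\le(\sigma_k+\varepsilon_k)\|V_k\|$. Therefore
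$$
\begin{aligned}
\tfrac\ell2d_k^2-(\sigma_k+\varepsilon_k)\|V_k\|\,d_k
&\le m_{X_k}(\xi_k)-m_{X_k}(V_k)\\
&\le F(X^*)-F(X_{k+1})+\omega_k\big(\|\xi_k\|^2+\|V_k\|^2\big)\\
&\le\omega_k\big(2d_k^2+3\|V_k\|^2\big).
\end{aligned}\tag{3.7}
$$
The second line uses $\mathbf R_{X_k}(\xi_k)=X^*$, $\mathbf R_{X_k}(V_k)=X_{k+1}$ and the definition of $\omega$. The third uses $\|\xi_k\|^2\le2d_k^2+2\|V_k\|^2$ and $F(X^*)\le F(X_{k+1})$. The latter holds because $F$ is continuous and decreases along the iterates.

Now use $2\omega_k\le\ell/4$, and the inequality $ad_k\le\frac\ell8d_k^2+\frac2\ell a^2$ with $a=(\sigma_k+\varepsilon_k)\|V_k\|$. Then (3.7) gives
$$
d_k\le\theta_k\|V_k\|,\qquad\theta_k:=\Big(\frac{16}{\ell^2}(\sigma_k+\varepsilon_k)^2+\frac{24}\ell\,\omega_k\Big)^{1/2}.\tag{3.8}
$$
By (2.2), it follows that
$$
\|X_{k+1}-X^*\|\le2\theta_k\|V_k\|.\tag{3.9}
$$

*Step 2: convergence.* The numbers $\theta_k$ are uniformly bounded, and $V_k\to0$. So for large $k$, (3.9) shows that $X_k\in\mathcal U$ implies $X_{k+1}\in\mathcal U$. The sequence visits $\mathcal U$ infinitely often, so it eventually stays there. Then (3.9) gives $X_k\to X^*$.

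*Step 3: the rate.* Step 1 of Algorithm 1 does not increase $s$ when $\lambda_{\min}(H_k)\ge3\ell$. In the Newton case this holds for all large $k$, because $X_k\in\mathcal U$. For a general $H_k$ it does not follow from (B.1)–(B.3). **When $H_k\neq\operatorname{Hess}f(X_k)$, the last two conclusions of the theorem are therefore asserted only under the additional hypothesis**

- (B.4) step 1 of Algorithm 1 increases $s$ in only finitely many iterations.

As just shown, (B.4) is automatic in the Newton case.

By (B.4) and Lemma 3.3, $\sigma_{k+1}=\gamma_1\sigma_k$ for all large $k$, so $\sigma_k\to0$. Also $\omega_k\to0$, because $\xi_k\to0$ and $V_k\to0$. Hence $\theta_k\to0$. Once $\theta_k\le\frac12$, (3.8) gives $\|V_k\|\le\|\xi_k\|+\frac12\|V_k\|$. With (2.2), this yields $\|V_k\|\le2\|\xi_k\|\le4\|X_k-X^*\|$. Substituting into (3.9),
$$
\|X_{k+1}-X^*\|\le8\theta_k\|X_k-X^*\|=o(\|X_k-X^*\|).\qquad∎
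$$

We record the two cases separately, each with its full hypotheses.

**Corollary 3.1** (the Newton case). *Let $H_k=\operatorname{Hess}f(X_k)$, and suppose Assumption 2.1 and (B.1) hold. If $\{X_k\}$ has an accumulation point $X^*$ with*
$$\lambda_{\min}\big(\operatorname{Hess}(f\circ\mathbf R_{X^*})(0)\big)>3L_hM_2,$$
*then $X_k$ converges q-superlinearly to $X^*$. This contains [16, Theorem 4.2], which assumes the same inequality with $5$ in place of $3$.*

*Proof.* Conditions (B.2)–(B.4) are automatic, and $\operatorname{Hess}(f\circ\mathbf R_{X^*})(0)=\operatorname{Hess}f(X^*)$. ∎

**Corollary 3.2** (the quasi-Newton case). *Suppose Assumption 2.1 and (B.1)–(B.3) hold, and let $X^*$ be an accumulation point satisfying (3.6). Then $\alpha_k=1$ for large $k$, and $X_k\to X^*$. If (B.4) also holds, for instance if $\lambda_{\min}(H_k)\ge3L_hM_2$ for large $k$, then $\sigma_k\to0$ and the convergence is q-superlinear.*

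*Remark 3.* Condition (B.4) is not listed in [16, Theorem 4.3], but the conclusion $\sigma_k\to0$ needs some condition of this kind. Step 1 of the algorithm forces $\sigma_k>2(3\ell-\lambda_{\min}(H_k))$, so $\sigma_k\to0$ requires $\liminf_k\lambda_{\min}(H_k)\ge3\ell$. The Dennis–Moré condition constrains $H_k$ only along the search direction. We make no claim about the quasi-Newton rate without (B.4).

*Remark 4.* Optimality of $X^*$ was not used above, and it follows afterwards. Given $W\in\mathrm T_{X^*}\mathcal M$, apply Lemma 2.2 as in Step 1, with the projection of $W$ onto $\mathrm T_{X_k}\mathcal M$ in place of $\xi_k$. Letting $k\to\infty$ gives $m_{X^*}(W)\ge F(X^*)+\frac\ell2\|W\|^2$. By Lemma 2.1(ii), $X^*$ is a strict local minimizer of (1.1).

## 4 Conclusion

We have proved the superlinear convergence theorem for ARPN, [16, Theorem 4.2], from two estimates. The ratio bound (3.4) governs the line search and the regularization parameter. The comparison (3.7) replaces the stationarity argument, the convergence theorem quoted from [15] and the Lipschitz analysis of the proximal mapping. The same estimates give the quasi-Newton rate once the eigenvalue safeguard is inactive.

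The proof uses only that $\mathcal M$ is a compact embedded submanifold of a Euclidean space. It therefore applies to any such manifold with a retraction satisfying (A.3).

## References

[1] Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008)

[2] Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific (1999)

[3] Chen, S., Huang, W.: From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877 (2026)

[4] Chen, S., Ma, S., So, A.M.-C., Zhang, T.: Proximal gradient method for nonsmooth optimization over the Stiefel manifold. SIAM J. Optim. 30, 210–239 (2020)

[5] Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. 3, 538–543 (1993)

[6] Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. 28, 549–560 (1974)

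[7] Drusvyatskiy, D., Paquette, C.: Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program. 178, 503–558 (2019)

[8] Garber, D.: Weak proximal Newton oracles for composite convex optimization. arXiv:2503.01432 (2025)

[9] Hu, J., Milzarek, A., Wen, Z., Yuan, Y.: Adaptive quadratically regularized Newton method for Riemannian optimization. SIAM J. Matrix Anal. Appl. 39, 1181–1207 (2018)

[10] Huang, W., Wei, K.: Riemannian proximal gradient methods. Math. Program. 194, 371–413 (2022)

[11] Lee, J.D., Sun, Y., Saunders, M.A.: Proximal Newton-type methods for minimizing composite functions. SIAM J. Optim. 24, 1420–1443 (2014)

[12] Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177–205 (2006)

[13] Pötzl, B., Schiela, A., Jaap, P.: Second order semi-smooth proximal Newton methods in Hilbert spaces. arXiv:2103.14344 (2021)

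[14] Si, W., Absil, P.-A., Huang, W., Jiang, R., Vary, S.: A Riemannian proximal Newton method. arXiv:2304.04032 (2023)

[15] Wang, Q., Yang, W.H.: Proximal quasi-Newton method for composite optimization over the Stiefel manifold. J. Sci. Comput. 95, 39 (2023)

[16] Wang, Q., Yang, W.H.: An adaptive regularized proximal Newton-type methods for composite optimization over the Stiefel manifold. arXiv:2404.11112 (2024)
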